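# Tangential Rest-Point Walk: A Sharp Threshold for Equilibrium Finding in Randomly Perturbed Monotone Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized learning solves monotone games, but in a $\lambda$-hypomonotone game its guarantee stops at a Nash gap of order $\lambda$. This paper determines when that gap can be removed if the loss of monotonicity is random. An adversary chooses a Lipschitz monotone game with $n$ players. Gaussian pairwise payoffs of any constant operator norm are then added, with correlation $\Gamma$ between the two payoffs of each interaction. If $\Gamma\le0$, which includes independent payoffs, an $\varepsilon$-Nash equilibrium of the perturbed game can be found in polynomial time for every fixed $\varepsilon>0$. If $\Gamma>0$, some fixed accuracy requires $2^{\Omega(n)}$ queries and is PPAD-hard under randomized reductions. The algorithm, Tangential Rest-Point Walk (TRW), combines rest points of discounted Follow the Regularized Leader over many rounds. Its analysis rests on a discrete mean curvature flow for monotone maps, with estimates that do not depend on the dimension.

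## 1 INTRODUCTION

Monotonicity (Rosen, 1965) is the standard assumption under which multiplayer equilibria can be computed. It is also fragile: a zero-sum network game loses it under almost every perturbation of its payoffs. This has motivated the weaker assumption of $\lambda$-hypomonotonicity. Under it, discounted Follow the Regularized Leader (FTRL) converges when the temperature exceeds $\lambda$ (Gao & Pavel, 2021).

Lu, Zhu & Zhao (2025) extend this result to partially observable stochastic games (POSGs) through Divergence-Regularized Discounted Aggregation (DRDA). One round of DRDA leaves a Nash gap of the order of the temperature. Following Perolat et al. (2021), they add rounds that move the base policy, and they leave open when these rounds converge. Behind this lies a question about all algorithms: **when can the gap be pushed far below the hypomonotonicity constant in polynomial time?**

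Random perturbations are a natural test, and earlier work gives little reason for optimism. Guarantees for nearly zero-sum networks deteriorate with the size of the perturbation (Hussain et al., 2023). Simulations and mean-field calculations show that discounted learning becomes chaotic in random games at low temperature (Galla & Farmer, 2013; Garnier-Brun et al., 2024; Chan & Galla, 2026). General bimatrix games remain hard after smoothing (Chen et al., 2009; Boodaghians et al., 2020).

The closest algorithms are the incremental methods for spin glasses (Subag, 2021; Montanari, 2019; El Alaoui et al., 2021) and for random systems of equations (Montanari & Subag, 2023). They treat instances drawn from a specified distribution, so their analysis reduces to a problem of fixed dimension. Our instances contain an arbitrary nonlinear operator that couples all players, and no such reduction is available.

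The contributions are as follows.

- For an arbitrary strongly monotone Lipschitz map $\varphi$ of controlled growth and an independent Gaussian matrix $G$, we approximately solve $z=G\varphi(z)$ in polynomial time (Theorem 1). The map $G\varphi$ need not be a contraction.
- For $\Gamma\le0$, we find a profile in which every player's regret is at most $O(\lambda)+\varepsilon$, where $\lambda$ is the hypomonotonicity constant *before* the perturbation (Theorem 2). The perturbation adds nothing to this bound, however large its fixed strength is.
- If $\Gamma>0$ or $\lambda>0$, some constant accuracy is intractable (Theorem 3). In the oracle model, a polynomial-time approximation scheme therefore exists **exactly when $\lambda=0$ and $\Gamma\le0$**.

Several ingredients are borrowed. Building a solution from small martingale increments comes from the spin glass algorithms above. Gaussian conditioning follows Bolthausen (2014), and exactly Gaussian query outputs are also used by Herman et al. (2026). Our walk is modeled on the stochastic representation of mean curvature flow by Soner & Touzi (2003). The use of monotone graphs is suggested by Minty's (1962) parametrization and by the preservation of contracting graphs under that flow (Tsui & Wang, 2004). The energy estimate follows the monotonicity method of Hu & Peng (1995).

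## 2 PRELIMINARIES

### 2.1 BASIC CONCEPTS & NOTATIONS

**Norms.** On $\mathbb R^N$, the Euclidean inner product and norm are $x\cdot y$ and $|x|$. We mostly use the normalized versions
$$\langle x,y\rangle=\tfrac1N\,x\cdot y,\qquad \langle U,V\rangle=\tfrac1N\operatorname{tr}(U^\top V)$$
for vectors and $N\times N$ matrices, with norms $\|\cdot\|$. Unit vectors refer to $\|\cdot\|$, and $\|\cdot\|_{\rm op}$ is the operator norm. If $\zeta\sim N(0,I_N)$, then $\mathbb E\|U\zeta\|^2=\|U\|^2$. For any random vector $Y$, Bessel's inequality reads
$$\|\mathbb EY\|^2+\|\mathbb E[Y\zeta^\top]\|^2\le\mathbb E\|Y\|^2 .$$

**Asymptotics.** The dimension tends to infinity while all other parameters stay fixed. The symbol $o_P(1)$ and the phrase "with high probability" are uniform over the instances in the stated class. Constants $C$ do not depend on the dimension. Our algorithm uses real arithmetic and Gaussian samples.

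### 2.2 HYPOMONOTONE GAME & RANDOM PERTURBATION

**Definition 1.** *A **base game** in $\mathcal G(d,L,\lambda)$ has $n$ players with nonempty closed convex strategy sets $K_i\subseteq[-1,1]^d$. Each utility $u^i$ is continuous on $K=\prod_iK_i$, and is concave and differentiable in $x_i$. With $N=nd$, the field $F=(\nabla_{x_i}u^i)_i:K\to\mathbb R^N$ is $L$-Lipschitz, has $\|F\|\le L$, and is $\lambda$-hypomonotone:*
$$\langle F(x)-F(x'),x-x'\rangle\le\lambda\|x-x'\|^2 .$$
*The game is **monotone** if $\lambda=0$.*

Monotone examples include zero-sum polymatrix games. They also include networks of two-player zero-sum POSGs in which each player uses one sequence-form policy on all of its edges. In normal-form games, this notion of hypomonotonicity agrees with that of Lu et al. (2025).

**Definition 2.** *Let $s>0$ and $\Gamma\in[-1,1]$. Let $G$ be an $N\times N$ matrix whose $d\times d$ diagonal blocks vanish. Its other entries form independent centered Gaussian pairs $(G_{ab},G_{ba})$, with variances $1/N$ and correlation $\Gamma$. The **perturbed game** has utilities and field*
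$$\tilde u^i(x)=u^i(x)+s\,x_i\cdot(Gx)_i,\qquad \tilde F(x)=F(x)+sGx .$$

The base game is fixed before $G$ is drawn. An algorithm receives $G$, can evaluate $F$, and can compute the projection $\Pi_K$.

**Nash equilibrium.** Player $i$'s *regret* at $x$ is $\max_{x_i'}\tilde u^i(x_i',x_{-i})-\tilde u^i(x)$. A profile is an $\varepsilon$-Nash equilibrium if every regret is at most $\varepsilon$. NashConv is the sum of the regrets. Exact equilibria exist by concavity.

For a zero-sum polymatrix base game, the top eigenvalue of the symmetric part of $D\tilde F$ is $s\sqrt{2(1+\Gamma)}+o_P(1)$. Hypomonotonicity alone thus gives a gap of order $s$, and it shows nothing special at $\Gamma=0$.

### 2.3 DISCOUNTED FTRL & REST-POINT MAP

Take a monotone game, a temperature $\mu>0$ and a shift $z\in\mathbb R^N$. Discounted FTRL with the Euclidean regularizer is
$$\dot y=F(x)+sz-y,\qquad x=\Pi_K(y/\mu).$$
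The shift has the same effect as moving the base point of the regularizer. The strategy $x=X(z)$ at the rest point is the unique solution of
$$F(x)+sz-\mu x\in\mathcal N_K(x),\tag{1}$$
where $\mathcal N_K$ is the normal cone. Projected gradient steps compute it at a linear rate. Comparing (1) at two shifts shows that $X$ is $(s/\mu)$-Lipschitz and that $\langle X(z)-X(z'),z-z'\rangle\ge0$.

Let $\mathcal S_\tau$, for $0<\tau\le1/2$, be the class of maps $\varphi:\mathbb R^N\to\mathbb R^N$ with
$$\langle z-z',\varphi(z)-\varphi(z')\rangle\ge\tau\big(\|z-z'\|^2+\|\varphi(z)-\varphi(z')\|^2\big).\tag{2}$$
These maps are $(1/\tau)$-Lipschitz. For $\mu\le1/2$, the map $\varphi(z)=X(z)+\mu z$ lies in $\mathcal S_\tau$ with $\tau=\mu/(1+(s/\mu+\mu)^2)$, and it satisfies
$$\|\varphi(z)\|\le1+\|z\|/2.\tag{3}$$
If $z\approx G\varphi(z)$ and $\mu$ is small, then (1) is nearly the equilibrium condition of the perturbed game. Our task is to find such a $z$.

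## 3 TANGENTIAL REST-POINT WALK

In this section and in Sections 4.1–4.2, $\varphi\in\mathcal S_\tau$ satisfies (3), and *all* entries of $G$ are independent $N(0,1/N)$.

TRW first smooths $\varphi$ backward over many rounds. It then walks forward along the graphs of the smoothed maps, using noise extracted from $G$.

### 3.1 SINGLE-ROUND TRW

For a matrix $V$, let $\bar V$ be obtained by clipping its singular values at $1$, and put
$$\Psi(V)=(2I-\bar V^\top\bar V)^{1/2}.$$

**Definition 3.** *Given $\psi\in\mathcal S_\tau$, $\delta>0$ and $k\in(0,1]$, define, for $N\times N$ matrices $\sigma$,*
$$\Theta_z(\sigma)=\delta^{-1/2}\,\mathbb E\big[\psi(z+\sqrt\delta\,\sigma\zeta)\,\zeta^\top\big].$$
*A **single round** solves, at each $z$, the equation*
$$\sigma+k\Theta_z(\sigma)=\Psi\big(\sigma-k\Theta_z(\sigma)\big).\tag{4}$$
*It returns the solution $\sigma(z)$, the matrix $\alpha(z)=\Theta_z(\sigma(z))$, and the map $\psi^-(z)=\mathbb E\,\psi(z+\sqrt\delta\,\sigma(z)\zeta)$.*

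**Lemma 1.** *Equation (4) has a unique solution. This solution is invertible, and*
$$\sigma^\top\sigma+k^2\alpha^\top\alpha=I,\tag{5}$$
$$\langle\sigma(z)-\sigma(z'),\alpha(z)-\alpha(z')\rangle\le0.\tag{6}$$
*Moreover, $\psi^-\in\mathcal S_\tau$, and the maps $\sqrt\delta\,\sigma(\cdot)$ and $\sqrt\delta\,\alpha(\cdot)$ are $(1/\tau)$-Lipschitz.*

By (5), the map $\zeta\mapsto(\sigma\zeta,k\alpha\zeta)$ is an isometry. Its range is an averaged tangent space to the graph of $k\psi$. The constant $\tau$ does not deteriorate, so rounds can be composed.

### 3.2 MULTI-ROUND TRW

Fix $\gamma\in(0,1/2]$ and an integer $M\ge150\,\tau^{-4}/\gamma$, and let $J=M^{M+1}$. A *schedule* is a point $(T,k_1,\dots,k_J)\in[\gamma,4]\times[\gamma,1]^J$. Put $\delta=T/J$, so that $\delta\le\gamma$.

**Definition 4.** *Set $\varphi_J=\varphi$. For $j=J,\dots,1$, let $(\sigma_j,\alpha_j,\varphi_{j-1})$ be the output of a single round on $(\varphi_j,\delta,k_j)$. Given independent standard Gaussian vectors $\xi_j,\eta_j$, the **walk** starts at $z_0=0$ and follows*
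$$\zeta_j=\sigma_j^\top\xi_j+k_j\alpha_j^\top\eta_j,\qquad z_j=z_{j-1}+\sqrt\delta\,\sigma_j\zeta_j,\tag{7}$$
*where the matrices are evaluated at $z_{j-1}$. Write*
$$x_j=\varphi_j(z_j),\qquad w_j=z_j-\sqrt\delta\sum_{l\le j}\xi_l,\qquad \rho_j=\mathbb E\|\alpha_j(z_{j-1})\|^2,\qquad q=\mathbb E\|x_J\|^2.$$

By (5), each $\zeta_j$ is standard Gaussian and independent of the past. Hence $z_j$, $x_j$ and $w_j$ are martingales. Also $\mathbb E\|z_J\|^2\le T\le4$, so (3) gives $q\le4$.

### 3.3 DRIVING THE WALK WITH THE PERTURBATION

Suppose that orthonormal vectors $e_1,\dots,e_{j-1}$ are given. To *peel an amount $a$ from a vector $y$* is to choose a unit vector $e_j$ orthogonal to them with
$$\langle e_j,y\rangle=\min(a,\|y^\perp\|),$$
where $y^\perp$ is the component of $y$ orthogonal to $e_1,\dots,e_{j-1}$. This is possible whenever $N>j$.

**Algorithm 1 (TRW).** Fix a unit vector $o$ orthogonal to $x_0$. For $j=1,\dots,J$:

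1. Extend the orthonormal sequence $(e_l)$ by peeling $\sqrt\delta$ from $x_{j-1}+\sqrt{8\gamma}\,o$.
2. Extend a second orthonormal sequence $(f_l)$ by peeling $\sqrt\delta\,k_j$ from $w_{j-1}+\sqrt{8\gamma}\,o$.
3. Let $P_j$ and $Q_j$ project onto the spans of $e_1,\dots,e_j$ and of $f_1,\dots,f_j$. With fresh standard Gaussian vectors $g_j,g_j'$, set
$$\xi_j=(I-Q_{j-1})Ge_j+Q_{j-1}g_j,\qquad \eta_j=(I-P_j)G^\top f_j+P_jg_j'.$$
4. Update the walk by (7).

Return $z_J$.

**Lemma 2.** *In each round, $\xi_j$ and $\eta_j$ are independent standard Gaussian vectors, independent of the past. For every $j$,*
$$\Big\|Ge_j-\xi_j-\sum_{l=1}^J\langle\eta_l,e_j\rangle f_l\Big\|=o_P(1).\tag{8}$$
*This holds for any rule that chooses the two orthonormal sequences from the earlier $\xi_l,\eta_l$ and independent randomness.*

## 4 THEORETICAL ANALYSIS

We first choose the schedule and then show that the walk solves $z\approx G\varphi(z)$. After that we return to games. All omitted proofs are in Appendix B.

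### 4.1 BALANCED SCHEDULES

The linear part of $x_j-x_{j-1}$ is $\sqrt\delta\,\alpha_j\zeta_j$, whose mean square is $\delta\rho_j$. The main analytic step shows that the nonlinear parts are negligible in total. It uses no second derivatives and holds in every dimension.

**Lemma 3.** *For every schedule, the numbers $\mathbb E\|x_j-x_{j-1}\|^2-\delta\rho_j$ are nonnegative and sum to at most $\gamma$.*

**Definition 5.** *A schedule is **balanced** if $|T-q|\le2\gamma$ and, for every $j$,*
$$\rho_j\le1+\gamma,\qquad k_j^2\,|\rho_j-1|\le\gamma .$$

**Lemma 4.** *A balanced schedule exists. Suppose that $\varphi$ can be evaluated to precision $\iota$ in time $\operatorname{poly}(N,1/\iota)$. Then a balanced schedule can be found with high probability in polynomial time, without using $G$. The vectors $z_j,x_j,w_j$ can be computed round by round in polynomial time, with error $o_P(1)$.*

### 4.2 CONVERGENCE OF MULTI-ROUND TRW

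**Theorem 1.** *Fix $\tau,\varepsilon>0$. Let $\varphi\in\mathcal S_\tau$ satisfy (3) and be computable as in Lemma 4. For a sufficiently small constant $\gamma$, TRW with a balanced schedule runs in time polynomial in $N$. With high probability, its output satisfies*
$$\|z-G\varphi(z)\|\le\varepsilon,\qquad\|z\|\le3.$$

The proof matches three approximate identities. Balance lets peeling exhaust both martingales, so
$$x_J\approx\sqrt\delta\sum_je_j,\qquad w_J\approx\sqrt\delta\sum_jk_jf_j .$$
The isometry (5) gives $\langle\eta_j,x_J\rangle\approx\sqrt\delta\,k_j$. Then (8) yields $Gx_J\approx\sqrt\delta\sum_j\xi_j+w_J=z_J$.

### 4.3 RELATIONSHIP TO NASH EQUILIBRIUM

**Theorem 2.** *Fix $d$, $L$, $\lambda\ge0$, $s>0$, $\varepsilon>0$ and $\Gamma\in[-1,0]$. There is a randomized algorithm, running in time polynomial in $n$, with the following property. For every base game in $\mathcal G(d,L,\lambda)$, with high probability it returns a profile at which every player's regret in the perturbed game is at most*
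$$\lambda d/4+\varepsilon .$$
*In particular, it returns an $\varepsilon$-Nash equilibrium when the base game is monotone.*

Two steps lead from Theorem 1 to Theorem 2. First, a negatively correlated perturbation is an independent one plus a zero-sum game, and the latter can be absorbed into the base game. Second, Theorem 1 controls only an average over players, so a final stage repairs the few exceptional players.

### 4.4 HARDNESS BEYOND THE THRESHOLD

**Theorem 3.** *Fix $s>0$, $\lambda\ge0$ and $\Gamma\in[-1,1]$, with $\Gamma>0$ or $\lambda>0$. There are constants $L,\varepsilon>0$ with the following property. Suppose that an algorithm achieves $\mathrm{NashConv}\le\varepsilon n$ in the perturbed game with probability at least $3/4$, for every base game in $\mathcal G(1,L,\lambda)$.*

1. *If $F$ is given by an oracle, the algorithm makes $2^{\Omega(n)}$ queries in the worst case.*
2. *If $F$ is given by a circuit and the algorithm is a polynomial-time Turing machine reading the bits of $G$, then every problem in PPAD has a randomized polynomial-time algorithm.*

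The proof explains the threshold. When a small group of players plays $v$, the others react through $G$. Their reaction returns to the group as a payoff gradient proportional to $\Gamma v$. For $\Gamma>0$, this feedback can cancel the very term that made the base game monotone.

## 5 CONCLUSION

The size of a violation of monotonicity does not determine whether equilibria can be computed. Independent Gaussian payoffs of any fixed strength preserve polynomial-time approximability for all bounded Lipschitz monotone games. Any positive correlation destroys it, and so does any adversarial hypomonotonicity.

**Limitation & Future work.** The exponent of our running time depends on the fixed parameters and is very large, so the result concerns complexity rather than practice. TRW is centralized and uses $G^\top$. It does not show that the original multi-round DRDA converges. Finally, the hard base games are nonlinear, and we do not know whether the threshold persists for quadratic base games.

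# A AUXILIARY RESULTS

### A.1 KNOWN FACTS

**Fact 1** (Davidson & Szarek, 2001). *The singular values of an $a\times b$ standard Gaussian matrix, with $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.*

**Fact 2.** *Let $G$ be as in Definition 2, and fix $\theta\in(0,1)$. With high probability, $\|G\|_{\rm op}\le3$, and every submatrix with at most $\theta N$ rows and at most $\theta N$ columns has operator norm at most $\kappa(\theta)=C\sqrt{\theta\log(e/\theta)}$.*

For the first bound, write $G=\sqrt{(1+\Gamma)/2}\,S+\sqrt{(1-\Gamma)/2}\,W$. Here $S$ and $W$ are symmetric and antisymmetric Gaussian matrices, each of norm $2+o_P(1)$. For the second, $a^\top Gb$ has variance at most $2/N$ when $|a|=|b|=1$. A union bound over supports and $1/4$-nets gives the claim.

**Fact 3** (Rubinstein, 2016; Babichenko & Rubinstein, 2017, for randomized queries; the cube is rescaled). *There are constants $L_0\ge1$ and $\varepsilon_0>0$ for which the following problem is hard. Given $h:[-1,1]^m\to[-1,1]^m$ that is $L_0$-Lipschitz in the Euclidean norm, find $v$ with $|h(v)-v|\le\varepsilon_0\sqrt m$. The problem is PPAD-hard when $h$ is given by a circuit. With an oracle for $h$, success probability $2/3$ requires $2^{\Omega(m)}$ queries.*

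We may assume that $m$ is even and that $h_i$ does not depend on $v_i$. To arrange this, replace $h$ by $(v,v')\mapsto(v',h(v))$ and halve $\varepsilon_0$.

### A.2 CONCENTRATION OF THE WALK

**Lemma 5.** *For every schedule, up to errors $o_P(1)$,*
$$\|x_j\|^2=\mathbb E\|x_j\|^2,\qquad \|z_j\|^2=\mathbb E\|z_j\|^2,\qquad \|\alpha_j(z_{j-1})\|^2=\rho_j,$$
$$\|w_j\|^2=\delta\sum_{l\le j}k_l^2\rho_l,\qquad \langle x_J,\eta_j\rangle=\sqrt\delta\,k_j\rho_j .$$
*If $y$ is determined before round $j$ and $\|y\|$ is bounded in probability, then $\langle x_j-x_{j-1},y\rangle$ and $\langle w_j-w_{j-1},y\rangle$ are $o_P(1)$.*

*Proof.* Let $\chi$ be a real function that is $C$-Lipschitz for $\|\cdot\|$. Since $\|\sigma_j\|_{\rm op}\le1$, the Gaussian Poincaré inequality gives $\operatorname{Var}(\chi(z_j)\mid z_{j-1})=O(1/N)$. By Lemma 1, $\mathbb E[\chi(z_j)\mid z_{j-1}]$ is again Lipschitz, with a constant independent of $N$. Induction gives $\operatorname{Var}\chi(z_j)=O(1/N)$. Applying this to the three norms proves the first line.

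Now condition on the past. The vectors $x_j-x_{j-1}$, $w_j-w_{j-1}$ and $\eta_j$ are centered $C$-Lipschitz functions of $(\xi_j,\eta_j)$. By the Poincaré inequality and polarization, their inner products with each other and with $y$ equal their conditional means up to $o_P(1)$.

We have $\mathbb E[\xi_j\mid\zeta_j]=\sigma_j\zeta_j$ and $\mathbb E[\eta_j\mid\zeta_j]=k_j\alpha_j\zeta_j$. Together with (5), this gives the conditional means
$$\mathbb E\|w_j-w_{j-1}\|^2=\delta\,\mathbb E\|\sigma_j\zeta_j-\xi_j\|^2=\delta(1-\|\sigma_j\|^2)=\delta k_j^2\|\alpha_j\|^2,$$
$$\mathbb E\langle x_j-x_{j-1},\eta_j\rangle=\sqrt\delta\,k_j\|\alpha_j\|^2 .$$
Expand $w_j$ and $x_J$ into increments. Inner products between different rounds are $o_P(1)$, which proves the second line. ∎

# B OMITTED PROOFS

### B.1 PROOF OF LEMMA 1

**An energy inequality.** For any pair $(z,\sigma)$, put $x=\mathbb E\psi(z+\sqrt\delta\sigma\zeta)$ and $\alpha=\Theta_z(\sigma)$. Let $\Delta$ denote the difference between two such pairs. Apply (2) with a common $\zeta$, take expectations, and use Bessel's inequality:
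$$\langle\Delta z,\Delta x\rangle+\delta\langle\Delta\sigma,\Delta\alpha\rangle\ge\tau\big(\|\Delta z\|^2+\|\Delta x\|^2+\delta\|\Delta\sigma\|^2+\delta\|\Delta\alpha\|^2\big).\tag{9}$$

**The map $\Psi$ is nonexpansive.** Clipping is the projection onto a convex set, so we may assume $\|V\|_{\rm op},\|V'\|_{\rm op}\le1$. Then $U=\Psi(V)$ and $U'=\Psi(V')$ satisfy $U,U'\succeq I$, and
$$U\,\Delta U+\Delta U\,U'=U^2-U'^2=-V^\top\Delta V-\Delta V^\top V'.$$
Taking the inner product with $\Delta U$ gives $2\|\Delta U\|^2\le2\|\Delta U\|\,\|\Delta V\|$.

**Existence and uniqueness.** Fix $z$. By (9), $\Theta_z$ is a monotone $(1/\tau)$-Lipschitz operator. Hence $\sigma\mapsto U=\sigma+k\Theta_z(\sigma)$ is a bijection with $\|\Delta\sigma\|\le\|\Delta U\|$. For $V=\sigma-k\Theta_z(\sigma)$, inequality (9) gives
$$\|\Delta U\|^2-\|\Delta V\|^2=4k\langle\Delta\sigma,\Delta\alpha\rangle\ge2k\tau\|\Delta U\|^2 .$$
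Thus $U\mapsto\Psi(V)$ is a contraction with factor $1-k\tau$, and (4) has a unique solution. It also follows that every matrix $\sigma$ satisfies
$$\|\sigma-\sigma(z)\|\le(k\tau)^{-1}\big\|\sigma+k\Theta_z(\sigma)-\Psi(\sigma-k\Theta_z(\sigma))\big\|.\tag{10}$$

**The isometry.** Fix $a\in\mathbb R^N$. The function $\zeta\mapsto(\sigma a)\cdot\psi(z+\sqrt\delta\sigma\zeta)$ is nondecreasing in direction $a$. Its covariance with $a\cdot\zeta$ is therefore nonnegative, which means $a^\top\sigma^\top\alpha a\ge0$. So $V^\top V\preceq U^\top U$.

At the solution of (4), this reads $V^\top V+\bar V^\top\bar V\preceq2I$, which forces $\|V\|_{\rm op}\le1$. Hence $\bar V=V$ and $U^\top U+V^\top V=2I$. This is (5).

If $\sigma a=0$, then $\psi(z+\sqrt\delta\sigma\zeta)$ is independent of $a\cdot\zeta$, so $\alpha a=0$. By (5), $a=0$. Thus $\sigma$ is invertible.

**Dependence on $z$.** For the solutions at two points, nonexpansiveness gives $\|\Delta U\|\le\|\Delta V\|$, which is (6). We may therefore drop the second term on the left of (9). The result shows that $\psi^-\in\mathcal S_\tau$ and that $\delta(\|\Delta\sigma\|^2+\|\Delta\alpha\|^2)\le\tau^{-2}\|\Delta z\|^2$. ∎

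### B.2 PROOF OF LEMMA 2

We show by induction that, given the past, $(I-Q_{j-1})G(I-P_{j-1})$ has the law of the same compression of a fresh copy of $G$. This matrix is the sum of the three orthogonal components
$$(I-Q_{j-1})G(P_j-P_{j-1}),\qquad (Q_j-Q_{j-1})G(I-P_j),\qquad (I-Q_j)G(I-P_j).$$
They are conditionally independent Gaussians. The first two give $(I-Q_{j-1})\xi_j$ and $(I-P_j)\eta_j$, and $g_j,g_j'$ supply the missing directions. The third continues the induction.

For $l<j$ we have $P_le_j=0$, so $\langle f_l,Ge_j\rangle=\langle\eta_l,e_j\rangle$. Therefore
$$Ge_j=\xi_j-Q_{j-1}g_j+\sum_{l<j}\langle\eta_l,e_j\rangle f_l .$$
Finally, $\mathbb E\|Q_{j-1}g_j\|^2\le J/N$, and $\langle\eta_l,e_j\rangle\sim N(0,1/N)$ for $l\ge j$. This proves (8). ∎

### B.3 PROOF OF LEMMA 3

**Step 1: reduction to Jacobians.** For $l\ge1$, the vector $z_l$ has a density, because $\sigma_l$ is invertible. By Rademacher's theorem, the derivatives below exist almost surely. Put
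$$H_l=D\varphi_l(z_l),\qquad B_l=H_{l+1}-H_l,$$
so that $\|H_l\|_{\rm op}\le1/\tau$.

Let $\omega_l=\mathbb E\|x_{l+1}-x_l\|^2-\delta\rho_{l+1}$. This is the mean squared error of the best approximation of $x_{l+1}$ that is affine in $\zeta_{l+1}$ given $z_l$. Hence $\omega_l\ge0$. Apply the conditional Poincaré inequality to $x_{l+1}$, and also to $x_{l+1}-\sqrt\delta H_l\sigma_{l+1}\zeta_{l+1}$. This gives
$$\omega_l\le\delta\tau^{-2}\quad(l\ge0),\qquad \omega_l\le\delta\,\mathbb E\|B_l\|^2\quad(l\ge1).\tag{11}$$

**Step 2: tangent martingales.** Let $g$ be a standard Gaussian vector independent of the walk. For each starting time $i\ge1$, define
$$v^i_i=g,\qquad v^i_{l+1}=v^i_l+\sqrt\delta\,D\sigma_{l+1}(z_l)[v^i_l]\,\zeta_{l+1},\qquad y^i_l=H_lv^i_l .$$
Drop the superscript for now, and let $\mathbb E_l$ condition on $g$ and the first $l$ rounds. Differentiate the definitions of $\varphi_l$ and $\alpha_{l+1}$ in direction $v_l$. Dominated convergence applies because all maps are Lipschitz. We obtain
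$$y_l=\mathbb E_l\,y_{l+1},\qquad \sqrt\delta\,D\alpha_{l+1}(z_l)[v_l]=\mathbb E_l[y_{l+1}\zeta_{l+1}^\top].$$
Thus $v$ and $y$ are martingales. By the differential form of (6),
$$\mathbb E_l\langle v_{l+1},y_{l+1}\rangle=\langle v_l,y_l\rangle+\delta\big\langle D\sigma_{l+1}[v_l],D\alpha_{l+1}[v_l]\big\rangle\le\langle v_l,y_l\rangle .$$
The differential form of (2) now gives
$$\tau\,\mathbb E(\|v_J\|^2+\|y_J\|^2)\le\mathbb E\langle v_J,y_J\rangle\le\mathbb E\langle g,H_ig\rangle\le1/\tau .$$
Martingale increments are orthogonal, and $B_lv_l=(y_{l+1}-y_l)-H_{l+1}(v_{l+1}-v_l)$. So, for every $i$,
$$\sum_{l\ge i}\mathbb E\|v^i_{l+1}-v^i_l\|^2\le\tau^{-2},\qquad \sum_{l\ge i}\mathbb E\|B_lv^i_l\|^2\le2\tau^{-4}.\tag{12}$$

**Step 3: averaging over starting times.** Inequality (12) controls $B_l$ on the vectors $v^i_l$, whereas we need to control it on $g$. We show that an average of the $v_l^i$ is close to $g$.

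For $0\le t<p<J$, put
$$a_{p,t}^2=\mathbb E\|v^{p-t}_{p+1}-v^{p-t}_p\|^2,$$
and set $a_{p,t}=0$ otherwise. Let $c_t^2=J^{-1}\sum_pa_{p,t}^2$. By (12), $\sum_tc_t^2\le\tau^{-2}$. Hence some $R\in\{M,M^2,\dots,M^M\}$ satisfies
$$\sum_{R/M\le t<R}c_t^2\le\tau^{-2}/M .$$
Applying Cauchy–Schwarz separately below and above $R/M$ gives
$$\sum_{t<R}c_t\le2\tau^{-1}\sqrt{R/M}.$$

For $R\le l<J$, let $\bar v_l=R^{-1}\sum_{i=l-R+1}^lv^i_l$. Increments at different times are orthogonal, so
$$\mathbb E\|\bar v_l-g\|^2\le R^{-2}\sum_{p=l-R+1}^{l-1}\Big(\sum_{t<R}a_{p,t}\Big)^2 .$$
Sum over $l$ and use Minkowski's inequality:
$$\frac1J\sum_{l\ge R}\mathbb E\|\bar v_l-g\|^2\le\frac1R\Big(\sum_{t<R}c_t\Big)^2\le\frac4{\tau^2M}.$$
By convexity and (12),
$$\frac1J\sum_{l\ge R}\mathbb E\|B_l\bar v_l\|^2\le\frac2{\tau^4R}\le\frac2{\tau^4M}.$$
Since $g$ is independent of $B_l$ and $\|B_l\|_{\rm op}\le2/\tau$, these two bounds give
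$$\frac1J\sum_{l\ge R}\mathbb E\|B_l\|^2=\frac1J\sum_{l\ge R}\mathbb E\|B_lg\|^2\le\frac{36}{\tau^4M}.$$
Use the first bound in (11) for the $R\le J/M$ indices $l<R$, and the second bound for the rest. Then $\sum_l\omega_l\le37T\tau^{-4}/M\le\gamma$. ∎

### B.4 PROOF OF LEMMA 4

**Dependence on the schedule.** The parameters $\delta$ and $k_j$ are bounded away from zero, independently of $N$. In a single round, change $\delta$ and $k$ by at most $\iota$, and change $\psi$ within $\mathcal S_\tau$ by at most $\iota$ uniformly. We can write
$$\Theta_z(\sigma)=\delta^{-1/2}\,\mathbb E\big[(\psi(z+\sqrt\delta\sigma\zeta)-\psi(z))\zeta^\top\big].\tag{13}$$
By Bessel's inequality, this changes by at most $C\iota$ when $\|\sigma\|\le1$. So the old solution has residual at most $C\iota$ in the new equation (4). By (10), the outputs $\sigma,\alpha,\psi^-$ change by at most $C\iota$, uniformly in $z$.

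Apply this backward over the rounds, and couple the walks through common vectors $\zeta_j$. It follows that $q$ and all $\rho_j$ are $C$-Lipschitz functions of the schedule.

**Existence.** By Brouwer's theorem, the map
$$T\mapsto\max(q,\gamma),\qquad k_j\mapsto\Pi_{[\gamma,1]}(k_j+\rho_j-1)$$
has a fixed point. There $|T-q|\le\gamma$, and each $j$ falls into one of three cases.

- If $\gamma<k_j<1$, then $\rho_j=1$.
- If $k_j=1$, then $\rho_j\ge1$. Since (5) gives $k_j^2\rho_j\le1$, again $\rho_j=1$.
- If $k_j=\gamma$, then $\rho_j\le1$ and $k_j^2|\rho_j-1|\le\gamma^2$.

All inequalities of Definition 5 therefore hold with slack at least $\gamma/2$.

**Computing the rounds.** We claim that $\sigma_j(z)$, $\alpha_j(z)$ and $\varphi_{j-1}(z)$ can be computed with root-mean-square error $\iota$ in time $\operatorname{poly}(N,1/\iota)$, for every $z$. We use backward induction.

For $\|\sigma\|\le\sqrt2$, one sample of the integrand in (13) has second moment $O(N)$. An error $\iota'$ in evaluating $\psi=\varphi_j$ contributes $O(\sqrt N\iota')$. Polynomially many samples at polynomial precision therefore estimate $\Theta_z(\sigma)$.

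We solve (4) by the contraction $U\mapsto\Psi(V)$ of Appendix B.1. Its iterates have $\|U\|\le\sqrt2$. Since $\Theta_z(0)=0$, the matrix $\sigma$ corresponding to such a $U$ also lies in the ball of radius $\sqrt2$. It is the fixed point of
$$\sigma\mapsto\sigma-(1+1/\tau)^{-2}\big(\sigma+k\Theta_z(\sigma)-U\big),$$
followed by projection onto that ball. This map is also a contraction.

Both contraction factors are independent of $N$, so evaluation errors are amplified by only a constant. The map $\Psi$ is computed by a singular value decomposition. A final sample average gives $\varphi_{j-1}(z)$. Since $J$ is constant, the whole recursion takes polynomial time.

**Computing the walk.** Use precision $1/N$, and clip the singular values of the computed $\sigma_j$ and $k_j\alpha_j$ at $1$. Compare the computed walk with the exact walk driven by the same $\xi_j,\eta_j$. These vectors are independent of both previous states. By Lemma 1, each round therefore multiplies the root-mean-square error by at most $C$ and adds $O(1/N)$. The total error is $o_P(1)$.

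**Finding the schedule.** By the Lipschitz bound, a grid of constant size contains a schedule with slack $\gamma/4$. By Lemma 5, one simulated walk per grid point estimates $q$ and all $\rho_j$ up to $o_P(1)$. Select a point whose estimates have slack $\gamma/8$. With high probability, such a point exists and is balanced. ∎

### B.5 PROOF OF THEOREM 1

Condition on the selected balanced schedule, which is independent of $G$. By Lemma 2, Algorithm 1 drives the walk of Definition 4. All relations below hold up to $o_P(1)$, which also absorbs the computational errors.

**Peeling never runs short.** By balance and Lemmas 3 and 5,
$$\|x_{j-1}\|^2\ge T-2\gamma-(J-j+1)\delta(1+\gamma)-\gamma\ge j\delta-8\gamma,$$
and $\|x_J\|^2\le J\delta+2\gamma$. Likewise, $\|w_j\|^2$ is within $4\gamma$ of $\delta\sum_{l\le j}k_l^2$.

Let $(y_j,a_j,b_j)$ stand for either $(x_j,\sqrt\delta,e_j)$ or $(w_j,\sqrt\delta k_j,f_j)$, and put $Y_j=y_j+\sqrt{8\gamma}\,o$. Lemma 5 gives $\langle y_j,o\rangle=0$. In both cases we obtain
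$$\|Y_{j-1}\|^2\ge\sum_{l\le j}a_l^2,\qquad \|Y_J\|^2\le\sum_{l\le J}a_l^2+12\gamma .$$

We claim that $\langle b_j,Y_t\rangle=a_j$ for all $t\ge j-1$. Suppose this holds for smaller indices. Then the component of $Y_{j-1}$ orthogonal to $b_1,\dots,b_{j-1}$ has squared norm
$$\|Y_{j-1}\|^2-\sum_{l<j}a_l^2\ge a_j^2 .$$
So peeling achieves $\langle b_j,Y_{j-1}\rangle=a_j$. By Lemma 5, later increments do not change this inner product. This proves the claim.

It follows that $\|Y_J-\sum_ja_jb_j\|^2\le12\gamma$. With $\hat x=\sqrt\delta\sum_je_j$, we conclude that
$$\|x_J-\hat x\|\le7\sqrt\gamma,\qquad \Big\|w_J-\sqrt\delta\sum_jk_jf_j\Big\|\le7\sqrt\gamma .\tag{14}$$

**The fixed-point equation.** By (8),
$$G\hat x=\sqrt\delta\sum_j\xi_j+\sum_j\langle\eta_j,\hat x\rangle f_j .$$
The vectors $\eta_j$ are asymptotically orthonormal. So replacing $\hat x$ by $x_J$ in the last sum changes it by at most $7\sqrt\gamma$. By Lemma 5, the coefficients then become $\sqrt\delta k_j\rho_j$. Balance gives
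$$\delta\sum_jk_j^2(\rho_j-1)^2\le4\gamma,$$
so replacing each $\rho_j$ by $1$ costs at most $2\sqrt\gamma$. With (14), this yields $\|G\hat x-z_J\|\le16\sqrt\gamma$.

By Fact 1, $\|G\|_{\rm op}\le3$ with high probability. Since $x_J=\varphi(z_J)$,
$$\|G\varphi(z_J)-z_J\|\le37\sqrt\gamma+o_P(1).$$
Choose $\gamma$ with $37\sqrt\gamma<\varepsilon$. Finally, Lemma 5 gives $\|z_J\|\le2+o_P(1)$. ∎

### B.6 PROOF OF THEOREM 2

Put $F_0(x)=F(x)-\lambda x$. This is the field of a monotone game, with Lipschitz constant $L_1=L+\lambda$.

**Step 1: a small average residual.** Since $\Gamma\le0$, we can write
$$G=\sqrt{1+\Gamma}\,G^\circ+\sqrt{-\Gamma}\,W,$$
where $G^\circ$ and $W$ are independent and follow Definition 2 with correlations $0$ and $-1$. The algorithm samples this decomposition from its Gaussian conditional law given $G$. It fills the diagonal blocks of $G^\circ$ with fresh $N(0,1/N)$ entries. The resulting matrix $\hat G$ has independent entries, and $\|\hat G-G^\circ\|_{\rm op}=o_P(1)$.

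The matrix $W$ is antisymmetric, so $\hat F=F_0+s\sqrt{-\Gamma}\,W$ is again the field of a monotone game. It is independent of $\hat G$, and it is $(L_1+3s)$-Lipschitz with high probability.

Let $X$ be the rest-point map (1) for the field $\hat F$, the strength $\hat s=s\sqrt{1+\Gamma}$ and the temperature $\mu$. Conditionally on $W$, apply Theorem 1 to $\varphi(z)=X(z)+\mu z$ and $\hat G$, with accuracy $\mu$. At $x=X(z)$, the normal vector $y=\hat F(x)+\hat sz-\mu x$ satisfies
$$\|F_0(x)+sGx-y\|=\|\hat s(G^\circ x-z)+\mu x\|\le(10s+1)\mu+o_P(1).$$

Compute $X(z)$ by projected gradient steps. The last projection provides a normal vector at the last iterate, and this vector converges to $y$. So, for any fixed $\beta>0$, a small enough $\mu$ gives $x^0\in K$ and $y^0\in\mathcal N_K(x^0)$ with
$$\|F_0(x^0)+sGx^0-y^0\|\le\beta .$$

**Step 2: repairing the exceptional players.** Let $r=\varepsilon/(12d)$ and $\Omega(x)=\sum_i|x_i-x_i^0|$. Define $x^{t+1}$ as the unique solution $x$ of the strongly monotone inclusion
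$$F_0(x)+sGx^t-r(x-x^0)\in\mathcal N_K(x)+r\,\partial\Omega(x),\tag{15}$$
where $\partial$ is the Euclidean subdifferential. Put $p^t=F_0(x^0)+sGx^t-y^0$. Strong monotonicity gives
$$\|x^{t+1}-x^0\|\le\|p^t\|/r,\qquad r\|x^{t+1}-x^t\|^2\le s\langle G(x^t-x^{t-1}),x^{t+1}-x^t\rangle,\tag{16}$$
the second inequality for $t\ge1$.

Suppose that $x_i^{t+1}\ne x_i^0$. Pair block $i$ of (15) with $x_i^{t+1}-x_i^0$ and use the monotonicity of the normal cone. This gives
$$\big|\big(F_0(x^{t+1})-F_0(x^0)+p^t\big)_i\big|\ge r .$$
Hence $x^{t+1}-x^0$ has at most
$$dN(1+L_1/r)^2\,\|p^t\|^2/r^2\tag{17}$$
nonzero coordinates.

Choose $\theta$ with $s\kappa(\theta)\le r/2$, and work on the event of Fact 2. Then choose $\beta$ so small that (17) is at most $\theta N/2$ whenever $\|p^t\|\le\beta(1+6s/r)$. We claim that
$$\|x^{t+1}-x^t\|\le2^{-t}\beta/r .$$
For $t=0$ this follows from (16). Suppose it holds before time $t$. Then, for all $t'\le t$, we have $\|x^{t'}-x^0\|\le2\beta/r$ and hence $\|p^{t'}\|\le\beta(1+6s/r)$. Both differences in the second inequality of (16) thus have at most $\theta N$ nonzero coordinates. Fact 2 supplies the contraction factor $1/2$, which proves the claim.

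**Step 3: the regret bound.** The limit $x^*$ satisfies (15) with $x=x^t=x^*$. So $\tilde F_i(x^*)-\lambda x_i^*$ is within $3r\sqrt d$ of $\mathcal N_{K_i}(x_i^*)$. For every $x_i'\in K_i$,
$$\tilde F_i(x^*)\cdot(x_i'-x_i^*)\le\lambda\,x_i^*\cdot(x_i'-x_i^*)+6rd\le\lambda d/4+\varepsilon/2 .$$

Each step (15) is a strongly monotone problem with a bounded operator. Projected subgradient steps solve it to inverse-polynomial precision in polynomial time. The map $x^t\mapsto x^{t+1}$ is $(3s/r)$-Lipschitz, so $O(\log N)$ such steps give $x\in K$ with $\|x-x^*\|\le N^{-2}$. Since $|\tilde F_i|\le C\sqrt N$, the last display holds at $x$ up to $o(1)$. By concavity, it bounds player $i$'s regret. ∎

### B.7 PROOF OF THEOREM 3

**The game.** We choose a large constant $b$, then a small $\theta$, and then a small $\varepsilon$. Let $m=2\lfloor\theta n/2\rfloor$, and let $h$ be as in Fact 3. Put
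$$\nu=s^2\Gamma/b,\qquad c=(\lambda+\nu)/L_0 .$$
Because $\Gamma>0$ or $\lambda>0$, the product $bc$ stays above a positive constant as $b\to\infty$. We can therefore fix $b$ so that
$$c>0,\qquad c+\nu\ge0,\qquad b\ge\max\{6s,\ |\nu|+c(L_0+1)\},\qquad 54s^3/b^2\le c\,\varepsilon_0/3 .$$

On $K=[-1,1]^n$, write $x=(v,w)$ with $v\in\mathbb R^m$, and define
$$F(v,w)=\big(-\nu v+c(h(v)-v),\ -bw\big),\qquad u^i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt .$$
Each $u^i$ is concave in $x_i$, because $h_i$ does not depend on $v_i$ and $c+\nu\ge0$. The field is $b$-Lipschitz and has $\|F\|\le b$. Its hypomonotonicity constant is at most $cL_0-\nu=\lambda$. So the game lies in $\mathcal G(1,b,\lambda)$, and one query to $F$ costs one query to $h$.

**The random matrix.** Split $G$ into blocks $G_{11},G_{12},G_{21},G_{22}$ according to $(v,w)$. We have
$$G_{12}=\Gamma G_{21}^\top+\sqrt{1-\Gamma^2}\,Y^\top,$$
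where $Y$ is an independent copy of $G_{21}$. Apply Fact 1 to the matrix $[G_{21}\ Y]$. With high probability,
$$\|G_{12}G_{21}-\Gamma I\|_{\rm op}\le C\sqrt\theta .\tag{18}$$
Assume (18) and the event of Fact 2.

**Decoding an equilibrium.** Let $\mathrm{NashConv}(x)\le\varepsilon n$, and let $\Pi$ clip coordinates to $[-1,1]$. Moving to $x_i'=\Pi(x_i+\tilde F_i(x)/b)$ gains player $i$ at least $b(x_i'-x_i)^2/2$. Hence
$$|x-\Pi(x+\tilde F(x)/b)|\le E,\qquad E=\sqrt{2\varepsilon n/b}.\tag{19}$$

Put $y=(s/b)G_{21}v$, so that $|y|\le(3s/b)\sqrt m$. The second block of (19) gives
$$|w-\Pi(y+(s/b)G_{22}w)|\le E .$$
Since $b\ge6s$, we get $|w|\le2E+2|y|$, and then
$$|w-\Pi(y)|\le2E+18(s/b)^2\sqrt m .$$
At most $|y|^2\le m$ coordinates of $y$ are clipped. Fact 2 therefore gives $|\Pi(y)-y|\le\kappa(\theta)\sqrt m$.

The first block of the perturbed field is $\tilde F_{(1)}(x)=c(h(v)-v)+Z$, where
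$$Z=sG_{11}v+\frac{s^2}b(G_{12}G_{21}-\Gamma I)v+sG_{12}(w-y).$$
Here the feedback from the other players has cancelled the term $-\nu v$. By (18) and the preceding bounds,
$$|Z|\le\big(54s^3/b^2+Cs\,\kappa(\theta)\big)\sqrt m+6sE .$$

For any vector $a$, the ratio $|v-\Pi(v+ta)|/t$ is nonincreasing in $t>0$. Since $c\le b$, inequality (19) gives $|v-\Pi(v+\tilde F_{(1)}(x)/c)|\le bE/c$. Now $v+\tilde F_{(1)}(x)/c=h(v)+Z/c$, and $h(v)$ lies in the cube. Therefore
$$|v-h(v)|\le\Big(\frac{\varepsilon_0}3+\frac{Cs\,\kappa(\theta)}c\Big)\sqrt m+\frac{b+6s}c\,E .$$
Choose $\theta$, and then $\varepsilon$, so that the right side is at most $\varepsilon_0\sqrt m$.

The reduction samples $G$, runs the given algorithm, and returns $v$. It solves the problem of Fact 3 in dimension $m=\Theta(n)$, with probability at least $3/4-o(1)$. In the Turing model, it suffices to sample $G$ to polynomially many bits, with negligible statistical error. Both claims follow. ∎
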